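# Slotted Aloha with Exponential Backoff and Equally Loaded Queues: A Constant Stable Rate for Offsets $i_0>1$, and Capacity $(\ln 2)/2$ in the Binary Large-Offset Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ queues served by slotted Aloha with the exponential backoff law $i\mapsto b^{-i-i_0}$. The number of backoff stages is unlimited, and $b$ and $i_0$ do not depend on $N$. For equally loaded Poisson queues we prove that: (i) for every $b>1$ and $i_0>1$ there is a constant $\rho>0$ such that, for all $N$, the system is stable at every total rate below $\rho$; and (ii) for $b=2$, the maximum stable rate tends to $(\ln 2)/2$ when first $N$ and then $i_0$ tend to infinity. Stability comes from a stronger property: a user whose own rate is below $\rho/N$ keeps a stable queue whatever traffic the other users receive. No decoupling assumption is made.

## I. Introduction

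Exponential backoff (EB) lets Aloha users share a channel without knowing how many they are, and with no feedback other than the outcome of their own transmissions. A packet that has suffered $i$ collisions is sent in each slot with probability

$$b^{-i-i_0},\tag{1}$$

where $b>1$ is the base and $i_0$ is the offset. The case $b=2$ is binary EB (BEB). The purpose of the rule is that one choice of parameters should work for any number $N$ of users. We ask whether it does: can EB keep $N$ queues stable at a total arrival rate that does not vanish as $N$ grows, and if so, up to which rate?

### State of the Art

With an infinite population and no queues, BEB is unstable at every positive rate, as shown by Aldous [1]. Goldberg and Lapinskas [2] have extended this to all backoff protocols.

For $N$ equally loaded queues with $b=2$ and $i_0=0$, Goodman *et al.* [3] prove stability at total rate $N^{-O(\log N)}$. Al-Ammal *et al.* [4] raise this to order $N^{-(1-\eta)}$ for any $\eta<1/4$. Håstad *et al.* [5] prove instability above $0.567+1/(4N-2)$, and show that superlinear polynomial backoff is stable at all rates below one. We know of no published proof that a law (1) is stable at a rate independent of $N$.

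Under the decoupling assumption [6], the throughput of a large saturated BEB system is predicted to be $(\ln 2)/2$ [7]. Similar approximations have been applied to queues [8]. Mean-field theorems such as [9] justify decoupling when transmission probabilities are scaled as $1/N$, which requires the protocol to know $N$.

Barletta and Borgonovo [10] single out the role of the offset, and give $i_0>1$ as the ergodicity condition in saturation. They also state that the queues are then stable below the saturation throughput. Their argument compares the system with one in which all queues are full. It does not cover the case where some queues grow while others keep emptying, and it gives no lower bound on the throughput. Combes *et al.* [11] characterize ergodicity in saturation through the busy probabilities of smaller systems. Our work starts from the model and the threshold of [10], but uses none of its theorems.

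### Contributions

We prove that, for $b>1$ and $i_0>1$, every permanently backlogged user is served at rate at least $\rho/N$, where $\rho=\rho(b,i_0)>0$. This holds even if an adversary that sees the whole history chooses the arrivals of the other users. We deduce that the system with independent queues is stable whenever each user has rate below $\rho/N$.

For BEB, any $\rho<(\ln 2)/2$ is achieved once $i_0$ is large enough and then $N$ is large enough. A matching converse identifies $(\ln 2)/2$ as the limiting capacity under equal loads. Thus the value predicted by decoupling in saturation is, in this limit, the stability threshold of the exact system with queues.

The results do not cover $i_0\le1$, and they guarantee nothing to a user whose rate exceeds $\rho/N$. For general $i_0>1$, the constant $\rho$ given by the proof is very small.

As in [5], we work with the *windows* $b^{i+i_0}$ and with their sums with queue lengths. Apart from a term due to its own successes, the window of every backlogged user has the same drift $b\beta-1$, where $\beta$ is the probability that the slot is busy. The new step is a bounded function of the backoff indexes whose drift exceeds $b\beta-1$ by order $1/N$ in every state. Since a bounded function cannot increase forever, this forces the common drift to be negative on average.

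### Organization

Sec. II gives the model. Sec. III constructs the bounded function, and Sec. IV derives the service guarantee. Sec. V treats stability and capacity, and Sec. VI concludes. Two deterministic inequalities are proved in the appendices.

## II. Backoff Model

### Notation

We call a backoff index a *level*. We assume $b>1$ and $i_0>1$ throughout, and put

$$v_\ell=b^{\ell+i_0},\qquad p_\ell=1/v_\ell,\qquad h_\ell=v_\ell-v_0,\qquad \kappa=v_0-b>0 .$$

The symbol $\Delta$ denotes the increment over one slot. In Sec. III, $\mathsf E$ is the expectation given the state at the start of that slot. We write $x^+=\max\{x,0\}$ for a number $x$.

### Exponential Backoff Model

User $i$ has a queue of length $Q_i$ and an index $X_i$, with $X_i=0$ when $Q_i=0$. In each slot, every user with $Q_i>0$ transmits with probability $p_{X_i}$, independently of the others and of the past. A lone transmitter delivers a packet and resets its index to zero. If several users transmit, each of them increases its index by one. New packets then join the queues. Until Sec. V the arrivals are arbitrary, and may depend on everything that has happened so far.

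A *configuration* is the list $\ell_1\ge\ell_2\ge\cdots$ of the levels of the backlogged users. We identify a user with its rank $j$ in this list, and use the following notation.

- $n_\ell$ is the number of users at level $\ell$, and $\nu_j\in\{1,\dots,n_{\ell_j}\}$ is the position of user $j$ within its level.
- For any level-dependent quantity $x_\ell$, we write $x(j)=x_{\ell_j}$.
- $c_j$ is the probability that some user other than $j$ transmits, and $\pi_j=p(j)(1-c_j)$ is the probability that $j$ succeeds.
- $\beta$ is the probability that the slot is busy, so that $\beta=c_j+\pi_j$. We put $Z=b\beta-1$.

When $I$ users of a level collide, the new configuration is obtained by raising the first $I$ ranks of that level. We put $m_j=1$ if rank $j$ is raised, and $m_j=0$ otherwise.

The functions that we construct do not depend on $n_0$. They are therefore unaffected by arrivals, and for them a success amounts to deleting a user.

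## III. Preliminary Results

**Lemma III.1.** *The window of a backlogged user $j$ has expected increment*

$$(b-1)c_j-\pi_jh(j)=Z+\kappa\pi_j.\tag{2}$$

*Proof.* The window grows by $(b-1)v(j)$ with probability $p(j)c_j$, and falls by $h(j)$ with probability $\pi_j$. Now use $\pi_jv(j)=1-c_j$ and $c_j=\beta-\pi_j$. ∎

**Lemma III.2.** *Let $G_j$ and $d_j\ge0$ be numbers such that $G_j-G_i\ge(i-j)d_i$ whenever $j\le i$ lie in the same level. Then, summing over any set of levels,*

$$\mathsf E\sum_jm_jv(j)G_j\ \ge\ \sum_i\big[c_iG_i+(\nu_i-1)(c_i-p(i))d_i\big].$$

*Put $\bar c=(1-1/b)/4$. If $\nu_i\ge2$, then $c_i\ge p(i)$ and $c_i-p(i)+2\pi_i\ge\bar c\beta$. If $\nu_i\ge3$, then $c_i-p(i)\ge\bar c\beta$.*

*Proof.* Match a colliding user $i$ with the raised rank $j$ for which $i-j$ is the number of silent users ahead of $i$ in its level. Write $p=p(i)$. Given that $i$ transmits, the probability that it collides while a specified other user of its level is silent equals $c_i-p$. This gives the first inequality.

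The identity $c_i-p=(1-p)\beta-(2-p)\pi_i$ gives the bound for $\nu_i\ge2$. If $\nu_i\ge3$, then $c_i\ge p(2-p)$ and $c_i\ge\beta/2$, so $c_i-p\ge(1-p)\beta/4$. ∎

We treat low and high levels separately. Given an integer $L$, a user is *low* if its level is below $L$, and *high* otherwise. A configuration is *crowded* if the transmission probabilities of the high users sum to more than $b^{-L/4}$.

Let $f$ be a function of $n_1,\dots,n_{L-1}$ with $0\le f\le h_L$, and let $T\ge1$. Denote by $f'$ the value of $f$ after the slot, and by $I$ the number of users that move from level $L-1$ to level $L$. Put

$$f^\uparrow=f'+\big(1-(1-1/T)^I\big)(h_L-f').$$

We call $f$ an *$(L,S,T,\xi)$-seed* if, in every configuration,

$$\mathsf E[f^\uparrow-f]\ \ge\ Z+(1+\xi)\frac{b\beta}{S}-(b+2)\mathbf 1\{\text{crowded}\}.\tag{3}$$

The next two lemmas construct seeds. Lemma III.5 then extends any seed to all levels.

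**Lemma III.3.** *For every $T\ge1$ there are arbitrarily large $L$ for which an $(L,L^2,T,1/2)$-seed exists.*

*Proof.* Put $q_*=1/(3T)$. We choose a level $\bar\ell$, then a small $\alpha\le q_*^2/2$, and finally a large $M$. Constants $C$ do not depend on $M$. Set

$$\eta=\alpha(b-1)(1-p_0),\qquad\theta=\alpha\eta/b,\qquad y_\ell=M+\ell,\qquad q^0_\ell=1-2\alpha-\theta\ln(y_\ell/M).$$

Let $L$ be the largest level with $q^0_L\ge q_*$. As $M\to\infty$, $L/M$ tends to a positive constant.

Rank the low users $1,\dots,n$ and put $y(0)=y_L$. Define

$$q_j=q^0(j)+\alpha\frac{y(j)}{y(j-1)},\qquad r_j=\prod_{i<j}(1-q_i),\qquad w_j=r_jq_j,\qquad f=\sum_jw_jh(j).$$

Then $q_*\le q_j\le1-\alpha$ and $\sum_jw_j=1-r_{n+1}$. Within a level, $w_{j+1}\le(1-q_*/2)w_j$.

Let $\tilde f$ be the same formula, applied after the slot to all users that were low before it. Those now at level $L$ have $q_j=q^0_L+\alpha\le1/T$. Hence $f^\uparrow\ge\tilde f$.

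*Step 1: one slot.* Deleting user $j$ removes the factor $1-q_j$ from all later weights, and lowers the $q$ of its successor by at most $\alpha$. Since $\alpha\le q_*^2$, no other weight decreases. Thus a success of $j$ costs at most $w_jh(j)$.

For a collision, use primes for new values, and put $f'_{j+1}=\sum_{i>j}w'_ih'(i)/r'_{j+1}$. Expanding one rank at a time gives

$$\tilde f-f=(b-1)\sum_jm_jw_jv(j)+\sum_jR_j,\qquad R_j=r_j(q'_j-q_j)\big(h'(j)-f'_{j+1}\big).$$

The last factor lies in $[0,bv(j)]$. We set $R_j=0$ when there is no collision.

Let $\Theta=(b-1)\sum_j(\mathsf E[m_j]v(j)-c_j)w_j$ and $\Gamma=\Theta+\kappa\sum_j\pi_jw_j$. By (2),

$$\mathsf E[f^\uparrow-f]\ge Z(1-r_{n+1})+\Gamma+\sum_j\mathsf ER_j.\tag{4}$$

Lemma III.2 with $G_j=w_j$ and $d_j=q_*w_j/2$ shows that $\Theta\ge0$ and

$$\Gamma\ge\gamma_0\beta\sum_j(\nu_j-1)w_j,\tag{5}$$

where $\gamma_0>0$ depends only on $b$, $i_0$ and $T$.

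*Step 2: the unused weight.* We show that

$$\Gamma/2-Zr_{n+1}\ge\beta r_{n+1}-(b+1)\mathbf 1\{\text{crowded}\}.\tag{6}$$

This is immediate if $\beta\le1/(b+1)$ or the configuration is crowded. Otherwise it suffices to prove $\Gamma\ge2(b+1)\beta r_{n+1}$.

Choose $\bar\ell$ so that $\gamma_0q_*\bar\ell^{\,2}\ge4(b+1)$ and $\sum_{\ell>\bar\ell}\ell p_\ell\le1/(2b+2)$. Every weight is at least $q_*r_{n+1}$. For large $M$, every weight at a level $\le\bar\ell$ is at least $r_{n+1}/(6\alpha)$, because there $1-q_j\le3\alpha$.

If $n_\ell\ge\ell$ at some low level above $\bar\ell$, then (5) gives the claim. If two users share a level $\le\bar\ell$, then (5) gives it for small $\alpha$.

In the remaining case, the users above $\bar\ell$ have total transmission probability at most $1/(b+1)<\beta$. So some user $j$ has level $\le\bar\ell$, and

$$\pi_j\ge\tfrac12p_{\bar\ell}\prod_{\ell\le\bar\ell}(1-p_\ell).$$

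The claim follows from $\Gamma\ge\kappa\pi_jw_j$ for small $\alpha$.

*Step 3: the terms $R_j$.* Let $k$ be the first rank that shares its level with another user, with $k=n+1$ if there is none. We have $|q'_j-q_j|\le(m_j+m_{j-1})/M$, where $m_0=0$. Also, $r_jv(j)$ decreases in $j$, and ranks below $k$ contribute nothing to $\Theta$. Hence

$$\mathsf E\sum_{j\ge k}|R_j|\le\frac CM(\Theta+\beta r_k).\tag{7}$$

Now let $j<k$, so that $j$ and $j-1$ are alone in their levels. For $j=1$ put $p(0)=0$. The change in $q^0(j)$ contributes at least $-b\theta\beta r_j/y(j)$ to $\mathsf ER_j$. The change in $\alpha y(j)/y(j-1)$ is:

- $\alpha/y(j-1)$, if $j$ moves and $j-1$ does not;
- at least $-\alpha/y(j-1)$, if $j-1$ moves and $j$ does not;
- nonnegative otherwise.

Condition on the transmissions of all users other than these two, and suppose at least one of them transmits. This event has probability at least $\beta-C\pi_j$, and outside it only the third case occurs.

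Let $D\ge0$ be the value of $h'(j)-f'_{j+1}$ in the second case. In the first case that value is at least $D+(b-1)v(j)$, because raising $j$ lowers $q'_{j+1}$ and hence $f'_{j+1}$. Since $p(j)\ge p(j-1)$,

$$p(j)(1-p(j-1))\big(D+(b-1)v(j)\big)-p(j-1)(1-p(j))D\ge(b-1)(1-p_0).$$

Therefore

$$\mathsf ER_j\ge\beta r_j\Big(\frac{\eta}{y(j-1)}-\frac{b\theta}{y(j)}\Big)-\frac CM\pi_jw_j.$$

As $b\theta r_j\le\eta r_{j+1}$, these bounds telescope over $j<k$. With (4), (6) and (7) we obtain

$$\mathsf E[f^\uparrow-f]\ge Z+\frac{\eta\beta}{y_L}-(b+1)\mathbf 1\{\text{crowded}\}+\Big[\beta r_{n+1}+\frac\Gamma2-\frac CM(\Gamma+\beta r_k)\Big].$$

Either $r_k=r_{n+1}$, or (5) gives $\Gamma\ge\gamma_0\alpha q_*\beta r_k$. In both cases the bracket is nonnegative for large $M$. Since $y_L=O(L)$, (3) holds with $S=L^2$ and $\xi=1/2$. ∎

The second seed has an asymptotically optimal ratio $T/S$. It is a weighted sum of logarithms, in the manner of the classical Volterra-type Lyapunov functions.

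**Lemma III.4.** *Let $b=2$, $0<\xi<1$ and $K_0=v_0(\ln2)/2$. For every sufficiently large even $L$, and every $i_0$ sufficiently large in terms of $L$ and $\xi$, there is an $\big(L,(1+3\xi)L,(1-\xi)K_0L,\xi\big)$-seed.*

*Proof.* Here $o(1)$ denotes a quantity that is made arbitrarily small, uniformly in the configuration, by taking first $L$ and then $v_0$ large. Constants in $O_L(\cdot)$ may depend on $L$ and $\xi$.

Put $\Lambda=L^{1/3}$ and $u_k=n_k/K_0$. For $0\le\ell\le L$ define

$$U_\ell=2^{\ell-L}+\sum_{k=\ell}^{L-1}2^{\ell-k-1}u_k,\qquad y_\ell=\ln U_\ell,\qquad\hat y_\ell=\min\{y_\ell,(L-\ell)\Lambda\}.$$

Then $U_L=1$, $u_k=2U_k-U_{k+1}$, and $d_\ell:=y_{\ell-1}-y_\ell\ge-\ln2$. The transmission probabilities of the low users sum to $(U_0-2^{-L})\ln2$.

If every transmission collided with probability $c$, then for $1\le\ell<L$ the quantity $v_\ell\mathsf E\Delta U_\ell$ would equal

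$$D_\ell(c,U)=cu_{\ell-1}-\frac12\Big(1-\frac c2\Big)\sum_{k=\ell}^{L-1}4^{\ell-k}u_k-c\,4^{\ell-L}u_{L-1}.\tag{8}$$

In particular,

$$\frac{D_\ell(0,U)}{U_\ell}=-1+\sum_{k=\ell+1}^{L-1}4^{\ell-k}\frac{U_k}{U_\ell}+2\cdot4^{\ell-L}\frac{U_L}{U_\ell}\in[-1,0].\tag{9}$$

Put $\mu_\ell=\frac32-2^{-\ell}$ and $\alpha_\ell=\frac23(1-4^{\ell-L})$. On the box $|y_\ell|\le(L-\ell)\Lambda$ define

$$Y=\frac23\sum_{\ell=1}^{L-1}\mu_\ell4^{\ell-L}y_\ell,\qquad\omega=\frac{\Lambda-Y}{\sum_{\ell=2}^{L/2}\alpha_\ell},\qquad\omega_\ell=\mu_\ell+\omega\mathbf 1\{2\le\ell\le L/2\}.$$

There $|Y|\le\Lambda$, so $0\le\omega=O(\Lambda/L)$.

Let $L'=L-1+\Lambda+1/\ln2$. Lemma B.1 states that

$$\sum_{\ell=1}^{L-1}\omega_\ell\frac{D_\ell(c,U)}{U_\ell}+2cu_{L-1}\ge L'(2c-1)+1-o(1)\tag{10}$$

for every $y$ in the box with all $d_\ell\ge-\ln2$, provided that either $c=1-2^{-U_0}$, or $c=0$ and $y_0\le0$.

Let $\Phi=\sum_{\ell=1}^{L-1}\omega_\ell v_\ell y_\ell$. On the box this quadratic polynomial satisfies

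$$|\Phi|=O(\Lambda v_L),\qquad\partial\Phi/\partial y_\ell=v_\ell\big(\omega_\ell+O(\Lambda2^{-L/2})\big)>0,$$

and its second derivatives are $O_L(v_0)$. We evaluate $\Phi$ at $\hat y$ and put

$$L^*=L'-1+\xi/2,\qquad f=(\Phi-\min\Phi)/L^*.$$

Then $0\le f\le o(1)v_L$. If we count only the collisions of $n=O_L(v_0)$ specified users of level $L-1$, the choice $T=(1-\xi)K_0L$ gives

$$L^*\mathsf E[f^\uparrow-f']\ge2\beta n/K_0-o(1).\tag{11}$$

We shall prove that every uncrowded configuration satisfies

$$L^*\mathsf E[f^\uparrow-f]\ge L'Z+1-\xi/2=L^*Z+(1-\xi/2)\,2\beta.\tag{12}$$

This implies (3), since $L^*\sim L$ and $(1-\xi/2)(1+3\xi)>1+\xi$.

*A bound for all configurations.* We bound the new $U_\ell$ from below by erasing the contributions of all transmitters. The erased fraction of $U_\ell$ has mean $-D_\ell(0,U)/(v_\ell U_\ell)$ and second moment $O_L(v_0^{-2})$. Monotonicity of $\Phi$ and Taylor's formula give

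$$\mathsf E\Delta\Phi\ge\sum_\ell\omega_\ell\frac{D_\ell(0,U)}{U_\ell}-o(1)\ge-2L^*.\tag{13}$$

This proves (3) for crowded configurations. The uncrowded ones fall into three cases.

*Case 1: $\beta\le L^{-2}$.* Then $y_0\le0$. By (9), replacing $U$ by $\hat U=e^{\hat y}$ raises each ratio $D_\ell(0,U)/U_\ell$ by at most $e^{-\Lambda}$. The vector $\hat y$ satisfies the hypotheses of (10) with $c=0$. Together with (13) and $L'\beta=o(1)$, this gives (12).

*Case 2: $\beta>L^{-2}$, and $d_\ell>\Lambda-1$ for some $\ell$.* Take the largest such $\ell$. Then $y_\ell\le(L-\ell)(\Lambda-1)$, and level $\ell-1$ holds at least $n=\lceil K_0e^{\Lambda-1}U_\ell\rceil=O_L(v_0)$ users.

If $\ell<L$, repeat the proof of (13), but also add to $U_\ell$ the collisions of $n$ of these users. Since $y_\ell$ is at least $1$ below its cap, this improves the bound by at least $(1-o(1))\beta e^{\Lambda-1}$. If $\ell=L$, the same improvement comes from (11). As $L^{-2}e^{\Lambda}/L\to\infty$, (12) follows.

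*Case 3: all $d_\ell\le\Lambda-1$.* Every $y_\ell$ with $\ell<L$ is at least $1$ below its cap, and the low users number $O_L(v_0)$. Also $c_j=\beta-O(1/v_0)$. Taylor's formula and (11) bound $L^*\mathsf E[f^\uparrow-f]$ from below by the left side of (10) at $c=\beta$, minus $o(1)$.

That expression is affine in $c$, with slope $O(Le^\Lambda)$. Because the configuration is not crowded,

$$\beta=1-2^{-U_0}+O(2^{-L/4})+O_L(1/v_0).$$

Hence (10) gives (12). ∎

**Lemma III.5.** *Given $b>1$, $0<\xi<1$ and $\kappa_0>0$, there is $T_*$ with the following property. Suppose that $\kappa\ge\kappa_0$ and that an $(L,S,T,\xi)$-seed $f$ exists with*

$$L,T\ge T_*,\qquad L\le S\le L^2,\qquad K:=T/S\le v_0.$$

*Then for all sufficiently large $N$ there is a bounded function $F$ of the configuration, not depending on $n_0$, such that*

$$\mathsf E\Delta F\ge Z+(1-\xi)K/N$$

*in every configuration with at most $N$ users.*

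*Proof.* Fix $a\ge\max\{21,8/\xi\}$ so large that $z_*=a/(a+1)$ satisfies

$$z_*(1-e^{-a})>1-\xi.\tag{14}$$

All constants depend only on $a$ and $b$. We take $T_*$ large, and then $N$ large. Put $\delta=(1-\xi)K/N$. For $\ell\ge L$ define

$$s_\ell=S+\ell-L,\quad\tau_\ell=Ks_\ell e^{-\delta(\ell-L)},\quad\zeta_\ell=s_\ell^{-1/2},\quad\varepsilon_\ell=\zeta_\ell+\frac1{Ks_\ell},\quad\vartheta_\ell=\frac1{s_\ell\tau_\ell}.$$

We use only levels with $\delta s_\ell\le a$. For these, $1/\tau_\ell\le C\varepsilon_\ell$, $s_\ell\le\ell^2$, and $\varepsilon_\ell\le\varepsilon_L$ is small. We drop the subscript when the level is clear. Put

$$\sigma(z)=\min\{1,4z-1\},\qquad g(z)=a/z-a-1.$$

*Step 1: a weighted average of the windows.* Fix a top level $H\ge\delta^{-1/2}$, and disregard the users at levels $\ge H$. We scan the levels downward with a state $(r,z)$, whose *current weight* is $w=r/(z\tau)$. The scan starts at level $H$ in state $(1,z_*)$. For $\ell=H-1,\dots,L$ it makes one level step into $\ell$, and then one user step for each user of level $\ell$.

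- A *level step* keeps $r$ and replaces $z$ by $z+a(1-z)/s_\ell$.
- A *user step* gives the current weight to the user, subtracts it from $r$, and replaces $z$ by $z-(1-\zeta_\ell)\sigma(z)/\tau_\ell$.

Both steps keep $z$ in $[1/4,1]$. Let $w_j$ and $z_j$ be the values just before the step of user $j$, and let $r_*=1-\sum_jw_j$ be the final value of $r$. Define

$$F_H=\sum_jw_jh(j)+r_*f\in[0,h_H].$$

From now on, sums run over the scanned users.

*Step 2: monotonicity.* A level step and a user step multiply the current weight by, respectively,

$$\frac{(1+1/s)e^{-\delta}}{1+a(1/z-1)/s}\qquad\text{and}\qquad\frac{z\tau-1}{z\tau-1+d},\quad d=1-(1-\zeta)\sigma(z).\tag{15}$$

The first factor is at most $\sqrt b$, and its logarithm is $-g(z)/s-\delta+O(s^{-2})$. The second shows that, within a level,

$$w_{j+1}\ge w_j/2,\qquad w_j-w_{j+1}\ge\zeta w_{j+1}/\tau.\tag{16}$$

Both factors are nondecreasing in $z$. Both updates of $z$ are nondecreasing and 1-Lipschitz. This gives the following property.

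(M) If at some point $(w,z)$ is replaced by $(\tilde w,\tilde z)$ with $\tilde z\ge z$, then all later weights and $r_*$ are multiplied by at least $\tilde w/w$. Later values of $z$ change by at most $\tilde z-z$.

A user step does not increase $w$ or $z$. So, by (M), deleting user $j$ lowers $F_H$ by at most $w_jh(j)$.

*Step 3: raising one user.* Raising the first user of level $\ell$ exchanges its user step with the preceding level step. Let $z$ be the value before both steps, and let $\bar z=z+a(1-z)/s_\ell$. The exchange increases the value of $z$ after both steps by

$$\frac{1-\zeta_\ell}{\tau_\ell}\sigma(\bar z)-\Big(1-\frac a{s_\ell}\Big)\frac{1-\zeta_{\ell+1}}{\tau_{\ell+1}}\sigma(z).$$

This is $O(\vartheta_\ell)$. It is nonnegative because $\bar z\ge z$, $(1-a/s)e^\delta\le1$, and $(1-\zeta_{\ell+1})/(1-\zeta_\ell)\le1+1/s$.

The value of $r$ after both steps changes by a factor $1+O(\vartheta_\ell)$. By (M), the later weights and $r_*$ are multiplied by at least $e^{-C\vartheta_\ell}$. The raised user's own weight is divided by the first factor in (15).

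*Step 4: one slot.* After a collision, raise the scanned users in order of rank. Those that reach level $H$ are provisionally scanned there. Since $g$ is Lipschitz, Step 3 and $e^x\ge1+x$ give

$$\frac{w'_j}{w_j}\ge1+m_j\Big(\frac{g(z_j)}{s(j)}+\delta-\frac C{s(j)^2}\Big)-C\sum_{i<j}m_i\vartheta(i).$$

The weight left after these users is at least $r_*\big(1-C\sum_im_i\vartheta(i)\big)$. Each low user that reaches level $L$ then receives a fraction at least $1/T$ of what remains. So the formerly low users contribute at least $f^\uparrow$ per unit of remaining weight.

Using $h_{\ell+1}=(b-b^{-\ell})v_\ell$ and $b^{-\ell}\le\varepsilon_\ell$, we find that the provisional increment of $F_H$ is at least

$$\sum_jm_jv(j)G_j+r_*(f^\uparrow-f),$$

where

$$G_j=w_j\Big[b-1+b\Big(\frac{g(z_j)}{s(j)}+\delta\Big)-\frac{C\varepsilon(j)}{s(j)}\Big]-CE_j,\qquad E_j=\frac{\vartheta(j)}{v(j)}\Big(\sum_{i\ge j}w_iv(i)+r_*v_L\Big).$$

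We then delete the users that reached level $H$. Each has weight at most $1/(z_*\tau_H)$, so the expected cost is at most $b\beta n_{H-1}/(z_*\tau_H)$.

Within a level, (16) gives

$$G_j-G_{j+1}\ge(b-1-C/s)(w_j-w_{j+1})-C\vartheta w_j\ge\frac{b-1}2\cdot\frac{\zeta w_{j+1}}\tau.$$

Apply Lemma III.2, add the cost of successes, and use (2). Replacing $c_j$ by $\beta$ in front of $g(z_j)/s(j)+\delta$ costs at most $C\pi_jw_j/S\le\kappa\pi_jw_j$. With

$$\Theta=\sum_j(\nu_j-2)^+w_j\,\zeta(j)/\tau(j),$$

we obtain

$$\begin{aligned}\mathsf E\Delta F_H\ge{}&Z(1-r_*)+r_*\mathsf E[f^\uparrow-f]+\tfrac12\bar c(b-1)\beta\Theta-C\beta\sum_jE_j\\&+b\beta\Big[\delta(1-r_*)+\sum_jw_j\frac{g(z_j)-C\varepsilon(j)}{s(j)}-\frac{n_{H-1}}{z_*\tau_H}\Big].\end{aligned}\tag{17}$$

*Step 5: the errors.* A pair $j\le i$ whose levels differ by $k$ contributes $\vartheta(j)w_ib^{-k}$ to $\sum_jE_j$. If $\nu_j\le\nu_i$, charge it to $i$, using $\vartheta(j)\le C\vartheta(i)$. Otherwise charge it to $j$, using $w_i\le b^{k/2}w_j$. A user in position $\nu$ is charged at most $2\nu$ times for each $k$. Hence the pairs contribute at most $C\sum_j\vartheta(j)\nu_jw_j$.

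The remaining terms are $r_*\vartheta(j)b^{L-\ell_j}$. Those with $\nu_j\le2+\tau s^{-1/4}$ sum to at most $C(T^{-1}+S^{-1/4})r_*/S$. For the others, use $r_*\le\tau w_j\le s^{1/4}(\nu_j-2)w_j$. Altogether,

$$\sum_jE_j\le C\sum_j\frac{w_j\varepsilon(j)}{s(j)}+CS^{-1/4}\Theta+C(T^{-1}+S^{-1/4})\frac{r_*}S.\tag{18}$$

In (17), half of the positive term in $\Theta$ absorbs the middle term of (18). The last term of (18) costs at most $\xi b\beta r_*/(4S)$.

The other half of the term in $\Theta$ pays for the penalty in (3). Indeed, a crowded configuration has a level $\ell\ge L$ with $n_\ell>v_0b^{\ell/2}$. Then $\ell\le2\log_bN<H$ and $\beta\ge b^{-\ell/4}/2$. From $w_j\ge r_*/\tau$, $\tau\le v_0\ell^2$ and $\zeta\ge1/\ell$ we get

$$\beta\Theta\ge r_*\,b^{3\ell/4}/(16\ell^5).$$

This exceeds any fixed multiple of $r_*$ when $L$ is large.

Finally, Lemma A.1 shows that, for any fixed constant $A$ and large $T_*$,

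$$\sum_jw_j\frac{g(z_j)-A\varepsilon(j)}{s(j)}\ge\frac1{s_H}-\Big(1+\frac\xi2\Big)\frac{r_*}S.\tag{19}$$

Insert (3), (18) and (19) into (17), and take $N$ so large that $\delta\le\xi/(4S)$. The terms in $r_*$ then have a nonnegative sum, and

$$\mathsf E\Delta F_H\ge Z+b\beta\Big[\frac1{s_H}+\delta-\frac{n_{H-1}}{z_*\tau_H}\Big].\tag{20}$$

*Step 6: averaging over $H$.* Let $\bar F$ be the average of the $F_H$, with weights proportional to $\tau_H$, over all $H\ge\delta^{-1/2}$ with $\delta s_H\le a$. Since $\sum_Hn_{H-1}\le N$, (20) gives $\mathsf E\Delta\bar F\ge Z+\gamma b\beta$, where

$$\gamma=\frac{\sum_H\tau_H(1/s_H+\delta)-N/z_*}{\sum_H\tau_H}.$$

These are Riemann sums. As $N\to\infty$,

$$\frac\gamma\delta\to1+\frac{1-e^{-a}-(1-\xi)/z_*}{\int_0^aue^{-u}\,du},$$

and the limit exceeds one by (14). So, for large $N$, the function $F=\bar F/(1+\gamma)$ satisfies

$$\mathsf E\Delta F\ge Z+\frac{\gamma}{1+\gamma}\ge Z+\delta.\qquad∎$$

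## IV. Main Results

We call a rate $\rho\in(0,1)$ *guaranteed for $N$ users* if some bounded function $F$ of the configuration, not depending on $n_0$, satisfies

$$\mathsf E\Delta F\ge Z+\kappa\rho/N\tag{21}$$

in every configuration with at most $N$ users.

**Theorem IV.1.**

*(i) For every $b>1$ and $i_0>1$, there is $\rho=\rho(b,i_0)>0$ that is guaranteed for every $N$.*

*(ii) Let $b=2$ and $0<\rho<(\ln2)/2$. There is $i^*(\rho)$ such that, for each $i_0\ge i^*(\rho)$, the rate $\rho$ is guaranteed for all sufficiently large $N$.*

*Proof.* (i) Take $T_*$ from Lemma III.5 with $\xi=1/2$ and $\kappa_0=\kappa$. Apply Lemma III.3 with $T=T_*$ and $L\ge T_*$. We obtain $K>0$ and $N_0$ such that $\mathsf E\Delta F\ge Z+K/(2N)$ is achievable for all $N\ge N_0$. For $N<N_0$, use the function built for $N_0$. Hence any $\rho\in(0,1)$ with $\rho\le K/(2\kappa N_0)$ is guaranteed for every $N$.

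(ii) Fix a small $\xi$, and take $T_*$ from Lemma III.5 with $\kappa_0=1$. Apply Lemma III.4 with a fixed $L\ge T_*$. For large $i_0$ the hypotheses of Lemma III.5 hold with $K=(1-\xi)K_0/(1+3\xi)$. Since $\kappa<v_0$,

$$\frac{(1-\xi)K}\kappa\ge\frac{(1-\xi)^2}{1+3\xi}\cdot\frac{\ln2}2,$$

which exceeds $\rho$ when $\xi$ is small. ∎

**Theorem IV.2.** *Let $\rho$ be guaranteed for $N$ users, and let the arrivals be arbitrary. From any initial state, there is a constant $C$ such that, in the first $t$ slots:*

*(i) the expected number of busy slots is at most $(1-\kappa\rho/N)\,t/b+C$;*

*(ii) each user whose queue never empties has at least $\rho t/N-C$ successes in expectation.*

*Proof.* Arrivals do not change $F$, so we may sum (21) over $t$ slots. As $F$ is bounded, the expected sum of $Z$ is at most $-\kappa\rho t/N+C$. This gives (i).

Now sum (2) for the user in (ii). The expected total change of its window equals the expected sum of $Z$ plus $\kappa$ times its expected number of successes. The window stays positive, which gives (ii). ∎

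The restriction to $i_0>1$ is needed for the busy fraction to stay below $1/b$. If $i_0\le1$, a single saturated user already occupies a fraction $b^{-i_0}\ge1/b$ of the slots.

## V. General Stability

We say that user $i$ has *rate at most $\lambda_i$* if its number of arrivals in each slot, conditioned on the history up to the start of that slot, has mean at most $\lambda_i$ and uniformly bounded second moment.

Let $\mathcal S$ denote the system whose arrivals are independent across users and i.i.d. over time, with means $\lambda_i$ and finite variances. Poisson and Bernoulli arrivals are examples. Then $(Q_i,X_i)_{i\le N}$ is a Markov chain. We call $\mathcal S$ *stable* if the mean time to reach the empty state is finite from every state, and the empty state is positive recurrent.

**Theorem V.1.** *Let $\rho$ be guaranteed for $N$ users.*

*(i) Suppose user $i$ has rate at most $\lambda_i<\rho/N$. Then there is $\gamma>0$ such that, whatever the arrivals of the other users,*

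$$\limsup_{t\to\infty}\frac1t\sum_{k<t}\mathsf E\big[Q_i(k)^\gamma\big]<\infty.$$

*(ii) If $\lambda_i<\rho/N$ for all $i$, then $\mathcal S$ is stable.*

*In particular, for $b>1$ and $i_0>1$, equally loaded queues are stable at every total rate below $\rho(b,i_0)$, for every $N$.*

*Proof.* Put

$$W_i=v_{X_i}+\kappa Q_i+\sup F-F\ge1,\qquad\epsilon=\kappa(\rho/N-\lambda_i)>0.$$

In the drift estimates below, expectations are conditioned on the history.

Suppose $Q_i>0$. The success term in (2) cancels against the departures from the queue, so (21) gives $\mathsf E\Delta W_i\le-\epsilon$. The window changes by at most $bv_{X_i}$, and does so with probability at most $1/v_{X_i}$. Hence $\mathsf E(\Delta W_i)^2\le CW_i$.

For $0<\gamma\le1$ and $x\ge-1$,

$$(1+x)^{1+\gamma}\le1+(1+\gamma)x+\gamma x^2.$$

Therefore, for small $\gamma$,

$$\mathsf E\Delta(W_i^{1+\gamma})\le(-\epsilon+C\gamma)W_i^\gamma\le-\tfrac\epsilon2W_i^\gamma.$$

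When $Q_i=0$, both $W_i$ and this drift are bounded. So in every state

$$\mathsf E\Delta(W_i^{1+\gamma})\le C'-\tfrac\epsilon2W_i^\gamma.\tag{22}$$

Summing (22) over time proves (i).

For (ii), take a common $\gamma$ and sum (22) over the users. The resulting drift is at most $-1$ outside a finite set of states. The empty state can be reached from every state, because with positive probability a slot has no arrivals and any given backlogged user transmits alone. Foster's criterion [12] gives stability. ∎

**Theorem V.2.** *Let $b=2$, and let $\lambda^*(N,i_0)$ be the supremum of the total rates at which $\mathcal S$ is stable with equally loaded Poisson queues. Then*

$$\lim_{i_0\to\infty}\ \liminf_{N\to\infty}\lambda^*(N,i_0)=\lim_{i_0\to\infty}\ \limsup_{N\to\infty}\lambda^*(N,i_0)=\frac{\ln2}2.$$

*More precisely:*

*(i) for each $\rho<(\ln2)/2$, each $i_0\ge i^*(\rho)$, and all $N$ large enough in terms of $\rho$ and $i_0$, equally loaded queues are stable at every total rate below $\rho$;*

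*(ii) for every $N$ and $i_0>1$, and any division of the load, stability of $\mathcal S$ implies*

$$\sum_i\lambda_i\le\frac{\ln2}{2(1-2^{-i_0})}.$$

*Proof.* Part (i) follows from Theorems IV.1(ii) and V.1.

For (ii), run the chain in its stationary regime. The bounded function $F$ of Theorem IV.1(i) has mean increment zero, so (21) gives $\mathsf E\beta\le1/2$. In any configuration,

$$\sum_j\pi_j=(1-\beta)\sum_j\frac{p(j)}{1-p(j)}\le\frac{-(1-\beta)\ln(1-\beta)}{1-p_0}.$$

The numerator is concave in $\beta$ and increasing on $[0,1/2]$. In a stable system the departure rate equals the arrival rate. Jensen's inequality now gives (ii). ∎

## VI. Conclusions

With an offset $i_0>1$, exponential backoff gives each backlogged user a service rate of order $1/N$, regardless of the other users' traffic. One fixed law therefore stabilizes any number of equally loaded queues at a constant total rate. For BEB with many users, the best such rate approaches $(\ln2)/2$ as the offset grows.

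We have not determined the exact threshold for fixed $N$ and $i_0$, nor whether it equals the saturation throughput, as stated in [10]. The sharp constant for $b\ne2$ is also left for future work.

## Appendix A

**Lemma A.1.** *In the setting of Lemma III.5, inequality (19) holds for each fixed $A$ once $T_*$ is large enough.*

*Proof.* Let $B$ be a large constant, and take $\varepsilon_L$ small in terms of $B$, with $B\varepsilon_L\le1$. Constants $C$ do not depend on $B$. Attach to the state of the scan the number

$$\Psi=\frac r{zs}\big(\psi(z)+B\varepsilon(4-z)\big),\qquad\psi(z)=z_*+\int_{z_*}^zg(x)\,dx.$$

Since $g(z_*)=0$ and $g'\le-a$, we have $\psi(z)\le z_*-a(z-z_*)^2/2$. Hence $\psi\le1$, and $\psi(z)/z\le1+2/a$ on $[1/4,1]$. Thus $\Psi\ge1/s_H$ at the start of the scan, and $\Psi\le(1+\xi/2)r_*/S$ at its end.

It remains to show that a level step does not decrease $\Psi$, and that a user step decreases it by at most $w(g-A\varepsilon)/s$.

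*Level step.* We use $a(1-z)=z(g+1)$ and $s(\varepsilon_\ell-\varepsilon_{\ell+1})\ge\varepsilon(1/2-C/s)$. Taylor's formula gives

$$\frac{zs^2}r(\Psi'-\Psi)\ge g\cdot\big(a(1-z)-\psi\big)+B\varepsilon\Big(2-\frac{3z}2-4g\Big)-\frac Cs.$$

Both $g$ and $a(1-z)-\psi$ vanish at $z_*$ and have derivative at most $-1$. So the right side is at least

$$(z-z_*)^2+B\varepsilon\big(\tfrac12-C|z-z_*|\big)-C\varepsilon\ \ge\ \varepsilon\big(B/2-C-C^2B^2\varepsilon/4\big)\ \ge\ 0.$$

*User step.* Here $r/(zs)=w\tau/s$. The step changes $z$ by $-\sigma/\tau+O(\varepsilon/\tau)$, and multiplies $w$ by $1-(1-\sigma)/(z\tau)+O(\varepsilon/\tau)$. Therefore

$$\frac sw(\Psi'-\Psi)+g\ge\sigma B\varepsilon+(1-\sigma)\Big(g-\frac\psi z-15B\varepsilon\Big)-C\varepsilon.$$

If $\sigma<1$, then $z<1/2$ and $g-\psi/z\ge a-5\ge16$. So the right side is always at least $(B-C)\varepsilon$, which is at least $A\varepsilon$ for large $B$. ∎

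## Appendix B

**Lemma B.1.** *In the notation of Lemma III.4, let $|y_\ell|\le(L-\ell)\Lambda$ and $d_\ell\ge-\ln2$ for all $\ell$. Put $U=e^y$ and $u_k=2U_k-U_{k+1}$. Suppose that $c=1-2^{-U_0}$, or that $c=0$ and $y_0\le0$. Then (10) holds, uniformly as $L\to\infty$.*

*Proof.* Write $Z=2c-1$ and $\varphi(x)=e^x-1-x$.

*Step 1: linearization.* Substituting $u_k=2U_k-U_{k+1}$ in (8) gives

$$D_\ell=\alpha_\ell ZU_\ell+\sum_{k\ne\ell}A_{\ell k}(U_k-U_\ell).\tag{23}$$

All $A_{\ell k}$ are nonnegative. The only ones that can be nonzero are

$$A_{\ell,\ell-1}=2c,\qquad A_{\ell k}=(1-c/2)4^{\ell-k}\quad(\ell<k\le L-2),$$

$$A_{\ell,L-1}=(1-c)4^{\ell-L+1}\quad(\ell<L-1),\qquad A_{\ell L}=2\cdot4^{\ell-L}.$$

The identity $\sum_{\ell=1}^k\mu_\ell2^{2\ell-k-1}=2^k-1$ shows that $\sum_{\ell=1}^{L-1}\mu_\ell v_\ell U_\ell$ and $\sum_{k<L}u_kh_k$ differ by a constant. Equating their drifts at collision probability $c$ gives

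$$\begin{aligned}\sum_{\ell=1}^{L-1}\mu_\ell D_\ell+2c(1-2^{-L})u_{L-1}&=Z\sum_{k<L}u_k+(1-Z)(U_0-2^{-L})\\&=(1+Z)U_0+Z\sum_{\ell=1}^{L-1}U_\ell-Z-(1-Z)2^{-L}.\end{aligned}\tag{24}$$

Let $J(y)=\sum_\ell\mu_\ell D_\ell/U_\ell+2c(1-2^{-L})u_{L-1}$. By (23) and (24), at $y=0$ we have

$$J=(L-1)Z+1-o(1),\qquad\frac{\partial J}{\partial y_0}=1+Z,$$

$$\frac{\partial J}{\partial y_\ell}=Z(1-\mu_\ell\alpha_\ell)=\frac{2Z}3\big(2^{-\ell}+\mu_\ell4^{\ell-L}\big)\qquad(1\le\ell<L).$$

Also by (23), $J$ is a constant plus a nonnegative combination of the exponentials $e^{y_k-y_\ell}$. It therefore exceeds its linearization at $0$ by at least

$$(1+Z)\sum_{\ell=1}^L\varphi(d_\ell)+\frac18\sum_{k=2}^{L-2}\varphi(-d_k).$$

Put $\bar d=\sum_{\ell=1}^L2^{-\ell}d_\ell\ge-\ln2$. Then $\sum_{\ell=1}^{L-1}2^{-\ell}y_\ell=y_0-2\bar d$. By convexity, $\sum_\ell\varphi(d_\ell)\ge2\varphi(\bar d)$. Hence

$$J\ge(L-1+Y)Z+1+P+\frac18\sum_{k=2}^{L-2}\varphi(-d_k)-o(1),\tag{25}$$

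where

$$P=\Big(1+\frac{5Z}3\Big)y_0-\frac{4Z}3\bar d+2(1+Z)\varphi(\bar d).$$

*Step 2: $P\ge Z/\ln2$.* If $Z\le-3/5$, then $y_0\le0$ under either hypothesis. So $P\ge-\frac43|Z|\ln2\ge Z/\ln2$.

If $Z>-3/5$, then $c=1-2^{-U_0}$. Put

$$\chi(c)=y_0-\ln(1+Z)=\ln\Big(\frac1{2\ln2}\int_0^1\frac{dx}{1-cx}\Big).$$

The integral is a mixture of increasing log-convex functions of $c$. So $\chi$ is increasing and convex, and $c\chi$ is convex. Since $\chi(1/2)=0$, we have $Z\chi\ge0$. The tangent to $2c\chi$ at $c=1/2$ gives $(1+Z)\chi\ge(1/\ln2-1)Z$. Using $\ln(1+Z)\ge Z/(1+Z)$, we obtain

$$\Big(1+\frac{5Z}3\Big)y_0-\frac Z{\ln2}\ge\Big(1+\frac{5Z}3\Big)\ln(1+Z)-Z\ge\frac23\cdot\frac{Z^2}{1+Z}.$$

For $x\ge-\ln2$ we have $\varphi(x)\ge2x^2/5$. So the other two terms of $P$ sum to at least $-\frac59Z^2/(1+Z)$. This proves $P\ge Z/\ln2$.

*Step 3: cancelling $YZ$.* By (23) and $e^x-1\ge x$,

$$\sum_{\ell=2}^{L/2}\frac{D_\ell}{U_\ell}\ge Z\sum_{\ell=2}^{L/2}\alpha_\ell-C\sum_{k=2}^{L-2}|d_k|-o(1),$$

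with an absolute constant $C$. The terms in $d_{L-1}$ and $d_L$ are $O(\Lambda2^{-L})$, and are included in $o(1)$.

Multiply this inequality by $\omega\ge0$ and add it to (25). By the definition of $\omega$ and Step 2, the coefficient of $Z$ becomes $L'$. Since $\varphi(-x)\ge\min\{x^2,|x|\}/3$,

$$\sum_{k=2}^{L-2}\Big(\frac18\varphi(-d_k)-C\omega|d_k|\Big)\ge-O(L\omega^2)=-O(L^{-1/3}).$$

Finally, $u_{L-1}\ge0$, so the factor $1-2^{-L}$ in $J$ may be replaced by $1$. This gives (10). ∎
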